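# Exploration in Advance: How Much Does an Unknown Horizon Cost in Cooperative Bandits with Intermittent Agents?

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative bandits with known agent-specific rewards, each arm should be explored by the agent who loses least by pulling it. We determine how much of this benefit survives when agents are active intermittently. We assume Gaussian rewards, a unique optimal arm for each agent, and that each agent is active in $\Omega(t^\alpha)$ of the first $t$ slots, for a known $\alpha\in(0,1]$.

An algorithm that knows the horizon and the activity schedule attains a Lai–Robbins-type lower bound. In general no consistent anytime algorithm does, even if it knows the whole schedule. For every instance and every arm that is optimal for no agent, we give the exact asymptotic factor lost on that arm under the worst schedule. An index algorithm that does not know the schedule comes arbitrarily close to this factor and has bounded regret on all other arms. The factor is $1$ when $\alpha=1$ and can be $\alpha^{-1/3}$ with two agents and two arms. Its supremum over instances is within $1$ of $3(16\alpha)^{-1/3}$.

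## 1 INTRODUCTION

Wang et al. [2023] introduced multi-agent bandits with heterogeneous rewards (MA2B-HR). An arm's mean reward is an unknown common value plus a known agent-specific offset, so different agents pay different prices for the same observation. Let $\bar\Delta(k)$ be the smallest gap of arm $k$ among the agents. If $\bar\Delta(k)=0$, the arm is explored for free. Otherwise, at unit variance, their lower bound charges it $2\log T/\bar\Delta(k)$. Their analysis of the FreeExp algorithm gives four times this amount.

These results assume that every agent acts in every slot. Their Appendix B.2 warns that a useful explorer may be missing when arrivals are irregular. One remedy is to sample in advance, while that explorer is present. We show that the right amount to sample then depends on the horizon, at the leading order of the regret.

Consider an arm whose gaps for two agents are $\Delta$ and $H\Delta$, with $H>1$. Suppose the first agent has acted $e^L$ times, so that about $2L/\Delta^2$ samples are needed. It then leaves while the second agent acts $e^{H^3L}$ times, which multiplies the need by $H$. Collecting these samples beforehand costs $H$ times the optimum if the game stops now. Collecting them later costs $H$ times as much per sample. When this situation recurs, no compromise avoids the factor $H$.

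### 1.1 CONTRIBUTIONS

Under the assumptions in the abstract, we prove the following.

- **A lower bound for every instance.** For each non-free arm there is a schedule on which every consistent anytime algorithm loses an explicit factor $\rho_\alpha(k)$ (Theorem 4.2). The comparison is with the optimal regret for a known horizon and schedule (Theorem 4.1).
- **A matching upper bound.** One anytime algorithm comes within any prescribed distance of $\rho_\alpha(k)$ on all arms, instances and admissible schedules (Theorem 4.3).
- **The effect of heterogeneity.** We characterize when the factor exceeds one and find its supremum (Corollary 4.4). No universal constant bounds it, and an asymptotically optimal anytime algorithm need not exist (Corollary 4.5).

Related works are discussed in Appendix A and the proofs are in Appendix C.

## 2 MODEL

There are $M$ agents and $K$ arms. Agent $i$ has a nonempty arm set $\mathcal K^{(i)}$, and $\mathcal M(k)\neq\emptyset$ denotes the agents with access to arm $k$. A pull of $k$ by $i$ returns an independent Gaussian reward with variance $1$ and mean
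$$\omega^{(i)}(k)=\mu(k)+\nu^{(i)}(k).$$
The offsets $\nu$ are known, $\mu\in\mathbb R^K$ is unknown, and observations are shared after each slot.

We consider only instances in which each agent has a unique optimal arm $k_*^{(i)}$. Put
$$\Delta^{(i)}(k)=\omega^{(i)}(k_*^{(i)})-\omega^{(i)}(k),\qquad \bar\Delta(k)=\min_{i\in\mathcal M(k)}\Delta^{(i)}(k).$$
Arm $k$ is *free* if $\bar\Delta(k)=0$.

**Schedules.** A schedule is a deterministic infinite sequence of sets of active agents. Each active agent pulls one arm, and the current set is revealed at the start of the slot. Let $a_t^{(i)}$ count the slots up to $t$ in which $i$ is active. The schedule is *$\alpha$-active* if, for some $c>0$,
$$a_t^{(i)}\ge ct^\alpha\quad\text{for all $i$ and all large $t$.}$$
The synchronous model of Wang et al. [2023] is $1$-active.

**Regret.** Let $N_t(k)$ count all pulls of $k$ up to slot $t$. Let $\mathrm R_t(k)$ be the sum of the gaps paid on these pulls, and let $\mathrm R_t=\sum_k\mathrm R_t(k)$.

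An algorithm may be randomized and may use a different policy for each horizon $T$. It is *anytime* if it uses a single policy. It is *consistent* on a schedule if $\mathbb E[\mathrm R_T]=o(T^p)$ for every $p>0$ and every $\mu$ with unique optimal arms. Our lower bounds allow a central controller that knows all offsets and the whole schedule.

**Relative gaps.** Fix a non-free arm $k$. For $i\in\mathcal M(k)$, put $q_i=\Delta^{(i)}(k)/\bar\Delta(k)$. Call $i$ *cheap* if $q_i=1$ and *costly* otherwise. Define
$$U(t)=\max_{i\in\mathcal M(k)}\frac{\log a_t^{(i)}}{q_i^2},\qquad \Lambda_T(k)=\frac{2U(T)}{\bar\Delta(k)}.\tag{1}$$
Thus $\Lambda_T(k)$ is the largest sample requirement of any agent, charged at the smallest gap. On an $\alpha$-active schedule, $\alpha\log T-O(1)\le U(T)\le\log T$.

For $u\ge1$, define the *price function*
$$P(u)=\max\big(\{1\}\cup\{q_i:\alpha uq_i^2\le1\}\big).$$
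It is nonincreasing, is at most $\alpha^{-1/2}$, and equals $1$ for $u>1/\alpha$. Our main quantity is
$$\boxed{\ \rho_\alpha(k)=\sup_{V>1}h(V),\qquad h(V)=\frac1{V-1}\int_1^V\min\{V,P(u)\}\,du.\ }\tag{2}$$

## 3 ALGORITHM

The algorithm, StockUCB, lets cheap agents keep a multiple of the samples currently required. Its inputs are $\alpha$ and $\varepsilon>0$.

**The stock factor.** Given a vector $q$ of relative gaps and $x\ge1$, let
$$w(x)=\sup_{V>1}\frac1{V-1}\Big(\int_x^V(P(u)-1)\,du\Big)^+,\tag{3}$$
where the integral is signed. Let $x(q)$ minimize $x+w(x)+\varepsilon/x$ over $[1+\varepsilon,\,1/\alpha+\varepsilon]$. The minimizer is unique by Lemma C.4.

**The index.** Let $f(a)=\log(a+3)+2\log\log(a+3)$. In slot $t$, proceed as follows.

1. Let $\hat\mu(k)$ be the average of all earlier rewards of arm $k$ with their offsets subtracted, or $0$ if there are none. Compute the empirical gaps $\hat\Delta^{(i)}(k)$.
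2. For each arm, compute the empirical relative gaps $\hat q$ and set $\hat x(k)=x(\hat q)$. If the arm is empirically free, set $\hat x(k)=1+\varepsilon$.
3. Call $i$ a *buyer* of $k$ if $\hat\Delta^{(i)}(k)\le\min_{j\in\mathcal M(k)}\hat\Delta^{(j)}(k)+1/\log(t+3)$. A non-buyer uses the level $g_t^{(i)}(k)=f(a_t^{(i)})$. A buyer uses
$$g_t^{(i)}(k)=\hat x(k)\max_{j\in\mathcal M(k)}f(a_t^{(j)})\min\Big\{1,\frac{\hat\Delta^{(i)}(k)}{\hat\Delta^{(j)}(k)}\Big\}^2,\tag{4}$$
where a ratio with zero denominator is read as $1$.
4. Each active agent $i$ pulls the arm in $\mathcal K^{(i)}$ that maximizes
$$\hat\mu(k)+\nu^{(i)}(k)+\sqrt{2g_t^{(i)}(k)/N_{t-1}(k)}.$$
Unsampled arms have index $+\infty$, and ties go to the smallest label.

**The horizon version.** This version is also given $T$ and the schedule. It follows StockUCB up to slot $t_0=t_0(T)=\lceil\exp\sqrt{\log T}\rceil$. Afterwards it replaces $\hat x(k)$ by $1$ and $a_t^{(j)}$ by $a_T^{(j)}$ in (4).

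## 4 THEORETICAL RESULTS

Throughout, $\alpha\in(0,1]$, and the instance and schedule are fixed as $T\to\infty$.

**Theorem 4.1 (Known horizon).** *Fix an instance and an $\alpha$-active schedule. For every consistent algorithm and every non-free arm,*
$$\liminf_{T\to\infty}\frac{\mathbb E[\mathrm R_T(k)]}{\Lambda_T(k)}\ge1.$$
*The horizon version is consistent. Its ratio tends to $1$ on every non-free arm, and its expected regret on free arms is $o(\log T)$.*

**Theorem 4.2 (Anytime regret lower bound).** *For every instance and every non-free arm $k$, there is an $\alpha$-active schedule, with one active agent per slot, on which every consistent anytime algorithm satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E[\mathrm R_T(k)]}{\Lambda_T(k)}\ge\rho_\alpha(k).$$
*The schedule does not depend on the algorithm, and the algorithm may know it.*

**Theorem 4.3 (Anytime regret upper bound).** *On every instance and every $\alpha$-active schedule, StockUCB satisfies*
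$$\limsup_{T\to\infty}\frac{\mathbb E[\mathrm R_T(k)]}{\Lambda_T(k)}\le\rho_\alpha(k)+2\varepsilon$$
*for every non-free arm. For every free arm, $\sup_T\mathbb E[\mathrm R_T(k)]<\infty$.*

**Corollary 4.4 (Size of the factor).** *Let $k$ be non-free and $H=\max_iq_i$.*

1. *$\rho_\alpha(k)>1$ if and only if some agent has $1<q_i<\alpha^{-1/2}$.*
2. *$\rho_\alpha(k)\le H$, with equality whenever $\alpha\le H^{-3}$.*
3. *If every $q_i$ is $1$ or $H$, then $\rho_\alpha(k)=\max\{1,\min\{H,1/(\alpha H^2)\}\}$.*
4. *For $\alpha<1$, the supremum of $\rho_\alpha(k)$ over instances with any number of agents is*
$$\rho_\alpha^*=\max_{\alpha^{-1/3}\le V\le\alpha^{-1/2}}\frac{2\sqrt{V/\alpha}-1/(\alpha V)-V}{V-1},$$
*and $3(16\alpha)^{-1/3}-1\le\rho^*_\alpha\le3(16\alpha)^{-1/3}$.*

These factors also occur for total regret. Take two arms shared by all agents, with $\mu=(0,0)$, $\nu^{(i)}(1)=0$ and $\nu^{(i)}(2)=q_i$. Then $\mathrm R_T=\mathrm R_T(1)$, and every list of relative gaps arises this way.

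The separation persists when anytime algorithms are compared only with each other.

**Corollary 4.5.** *On the schedule of Theorem 4.2, for every consistent anytime algorithm $\mathcal A$ there is a consistent anytime algorithm $\mathcal A'$, which uses the schedule, such that*
$$\limsup_{T\to\infty}\frac{\mathbb E_{\mathcal A}[\mathrm R_T(k)]}{\mathbb E_{\mathcal A'}[\mathrm R_T(k)]}\ge\rho_\alpha(k).$$

## 5 CONCLUSION

Free exploration survives any polynomial activity rate, whereas cheap exploration can lose its entire price advantage when the horizon is unknown. Formula (2) measures this loss exactly, arm by arm. We have not determined the exact factor for the sum over several non-free arms, whose worst schedules may differ.

## A RELATED WORKS

The model, the notion of a free arm and bounded regret on free arms come from Wang et al. [2023]. Their upper bound sorts agents by gap and applies an Abel transformation. We use that device in a lower bound, where it links consecutive time scales. Yang et al. [2022] obtain order-optimal bounds for agents with different but constant action rates, which are $1$-active.

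Exact asymptotic constants are known for i.i.d. arrivals. Hao et al. [2020] obtain them for linear bandits with finitely many contexts. Baek and Farias [2021] show that KL-UCB is optimal for groups with different arm sets, because the group with the smallest gap does the exploring. For $\alpha=1$, Theorem 4.3 lowers the factor four of Wang et al. to $1+2\varepsilon$. That case is to be expected from these two works, and our contribution concerns $\alpha<1$.

Kleinberg et al. [2010] bound the regret of sleeping bandits in the worst case over availability sequences. Our benchmark is instead the optimum for the actual sequence. The idea of exploring while it is cheap appears in Wu et al. [2018], where a varying load scales the regret, and in Hou et al. [2026], where an initial phase is free.

In classical bandits, an anytime index rule [Garivier and Cappé, 2011] attains the bound of Lai and Robbins [1985], so the horizon has no value at leading order. Horizon knowledge does change the minimax constant for two adversarial experts [Harvey et al., 2020]. It also matters in the queueing model of Choi et al. [2026], where the best action depends on the horizon even with known parameters. In our model that action is fixed, and the loss comes entirely from learning.

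The geometric phases in our construction are in the spirit of online bidding [Chrobak and Kenyon-Mathieu, 2006]. Lemmas C.3 and C.5 adapt standard arguments [Lattimore and Szepesvári, 2020, Chapters 8 and 16].

## B ADDITIONAL DISCUSSION ON MODEL

### B.1 WHAT THE ALGORITHM KNOWS

Table 1: Infimum over consistent algorithms of the factor over $\Lambda_T(k)$, under the worst $\alpha$-active schedule.

| Known in advance | $\alpha=1$ | $\alpha<1$ |
|---|---|---|
| Horizon and schedule | $1$ | $1$ |
| Schedule only | $1$ | $\rho_\alpha(k)$ |
| Neither | $1$ | $\rho_\alpha(k)$ |

StockUCB shares empirical gaps, so it does not keep offsets private. Also, our lower bound does not contradict an upper bound of order $\log T/\bar\Delta(k)$, because $\Lambda_T(k)$ can be as small as $2\alpha\log T/\bar\Delta(k)$.

### B.2 SLEEPING AND CONTEXTUAL BANDITS

Offsets are not needed for the separation. Give agent $i$ the arms $\{0,i\}$, with $\mu(0)=0$, $\mu(i)=q_i$ and $\nu=0$. With one active agent per slot, this is a stochastic sleeping bandit. It is also a linear contextual bandit whose actions are basis vectors. Corollary 4.5 therefore applies to total regret in both models, already with three arms.

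## C PROOFS

For a fixed non-free arm $k$, define the *stock* and the *surcharge*
$$y(t)=\frac{\bar\Delta(k)^2}2N_t(k),\qquad W(t)=\frac{\bar\Delta(k)^2}2\sum_{i\in\mathcal M(k)}(q_i-1)N_t^{(i)}(k),$$
where $N_t^{(i)}(k)$ counts the pulls by agent $i$. Then
$$\frac{\mathrm R_T(k)}{\Lambda_T(k)}=\frac{y(T)+W(T)}{U(T)}.\tag{5}$$
Constants $C$ may change between lines. They may depend on the instance, the schedule, $\alpha$ and $\varepsilon$, but not on time.

### C.1 PRELIMINARY LEMMAS

**Lemma C.1** ([Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1]). *Let $\mu'$ be obtained from $\mu$ by adding $\lambda$ to coordinate $k$. For any policy and any event $\mathcal E$ determined by the first $T$ slots,*
$$\mathbb P_\mu(\mathcal E)+\mathbb P_{\mu'}(\mathcal E^c)\ge\tfrac12\exp\big(-\lambda^2\,\mathbb E_\mu[N_T(k)]/2\big).$$

The cited results apply after subtracting the offsets and listing simultaneous pulls in order.

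**Lemma C.2** ([Sion, 1958]). *Let $X$ be a compact interval and $Y$ an interval. If $\Phi:X\times Y\to\mathbb R$ is continuous, quasi-convex in its first argument and quasi-concave in its second, then $\min_X\sup_Y\Phi=\sup_Y\min_X\Phi$.*

**Lemma C.3.** *For a consistent algorithm on an $\alpha$-active schedule and a non-free arm, $\mathbb E[y(T)]\ge U(T)-o(\log T)$.*

*Proof of Lemma C.3.* Fix $i\in\mathcal M(k)$ and write $\Delta=\Delta^{(i)}(k)$. Obtain $\mu'$ by raising $\mu(k)$ by $\Delta+\eta$. For all sufficiently small $\eta\in(0,\Delta)$, the optimal arms under $\mu'$ are unique.

Let $\mathcal E$ be the event that $i$ pulls $k$ in at least half of its active slots up to $T$. Lemma C.1 gives
$$\mathbb E_\mu[\mathrm R_T]+\mathbb E_{\mu'}[\mathrm R_T]\ge\frac{\eta\,a_T^{(i)}}4\exp\big(-(\Delta+\eta)^2\,\mathbb E_\mu[N_T(k)]/2\big).$$
Take logarithms and use consistency. Since $\log a_T^{(i)}\le\log T$ and $\eta$ is arbitrarily small,
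$$\mathbb E_\mu[N_T(k)]\ge2\log a_T^{(i)}/\Delta^2-o(\log T).$$
Multiply by $\bar\Delta(k)^2/2$ and maximize over $i$. □

**Lemma C.4.** *The minimizer $x(q)$ is unique and continuous in $q$. Moreover, $x(q)+w(x(q))\le\rho_\alpha(k)+2\varepsilon$.*

*Proof of Lemma C.4.* Put $I(x,V)=\int_x^V(P-1)$ and $\Phi(x,V)=x+I(x,V)^+/(V-1)$. Since $P$ is nonincreasing, $I$ is convex in $x$ and concave in $V$. Hence $\Phi$ and $w$ are convex in $x$.

For $s>0$, the set $\{V>1:\Phi(x,V)\ge x+s\}$ equals $\{V>1:I(x,V)\ge s(V-1)\}$, which is an interval. For $s\le0$ it is $(1,\infty)$. So $\Phi$ is quasi-concave in $V$.

Given $V>1$, let $x_V=\sup(\{1\}\cup\{u\in[1,V]:P(u)\ge V\})$. Then $x_V\le1/\alpha$ and
$$(V-1)\,\Phi(x_V,V)=V(x_V-1)+\int_{x_V}^VP=\int_1^V\min\{V,P\}.$$
Thus $\Phi(x_V,V)=h(V)$. Lemma C.2 yields $x^*\in[1,1/\alpha]$ with $x^*+w(x^*)\le\rho_\alpha(k)$. As $w$ is nonincreasing, comparing $x(q)$ with $x^*+\varepsilon$ proves the stated bound.

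The term $\varepsilon/x$ makes the objective strictly convex, which gives uniqueness. For $x\ge1+\varepsilon$, only $V\ge1+\varepsilon$ contributes to (3). So $w$ is Lipschitz there, and
$$|w_q(x)-w_{q'}(x)|\le\varepsilon^{-1}\int_1^{1/\alpha}|P_q-P_{q'}|.$$
As $q'\to q$, we have $P_{q'}\to P_q$ boundedly, outside the finitely many points $1/(\alpha q_i^2)$. The objectives therefore converge uniformly on a compact interval, so their unique minimizers converge. □

### C.2 PROOF OF THEOREM 4.2 (ANYTIME REGRET LOWER BOUND)

The function $h$ is continuous, is at least $1$, and tends to $1$ as $V\downarrow1$ and as $V\to\infty$. We can therefore fix $V>1$ with $h(V)=\rho_\alpha(k)$. Label the costly agents $1,\dots,m$ so that $q_1\ge\dots\ge q_m>1$, and set
$$u_j=\min\{V,\,1/(\alpha q_j^2)\},\qquad L_n=\lceil\exp(V^n)\rceil.$$

**The schedule.** An agent's *count* is its number of active slots so far. To *raise all counts to $L$* means to activate, in each slot, one agent with the smallest count, until every count is at least $L$.

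First raise all counts to $L_0$, ending at slot $T_0$. For $n\ge0$, phase $n$ starts after $T_n$ and has two parts.

1. For $j=1,\dots,m$ in turn, activate agent $j$ alone until its count is at least $\exp(q_j^2u_jV^n)$. Call these slots *block $j$*. A block may be empty.
2. Raise all counts to $L_{n+1}$, ending at slot $T_{n+1}$.

Let $\underline a_t$ be the smallest count after slot $t$. No count exceeds $\underline a_t^{1/\alpha}+1$. Indeed, the first part raises a count to at most $\exp(V^n/\alpha)+1$, at a time when $\underline a_t\ge L_n$. Every other slot adds one to a smallest count. Summing over agents gives
$$t\le M\big(\underline a_t^{1/\alpha}+1\big),$$
so the schedule is $\alpha$-active.

At $T_n$, every cheap agent has count $L_n$. Costly agent $j$ has count at most $\max\{L_n,\lceil\exp(q_j^2u_jV^{n-1})\rceil\}$. Since $u_j\le V$,
$$U(T_n)=V^n+O(1),\qquad\log T_{n+1}=O(V^n).\tag{6}$$

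**One phase.** Fix a consistent anytime algorithm. Put $Y_n=\mathbb E[y(T_n)]$ and $W_n=\mathbb E[W(T_n)]$. Let $b_j$ be the expected increase of $y$ during block $j$ of phase $n$.

Because the algorithm is anytime, Lemma C.3 applies to the same policy at $T_n$ and at the end of every block. With $v_0=1$ and $v_j=\max\{1,u_j\}$, it gives
$$Y_n+b_1+\dots+b_j\ge(v_j-o(1))V^n,\qquad0\le j\le m.$$

Set $p_0=V$, $p_j=\min\{V,q_j\}$ for $1\le j\le m$, and $p_{m+1}=1$. This sequence is nonincreasing. An Abel transformation yields
$$\begin{aligned}(V-1)Y_n+W_{n+1}-W_n&\ge(p_0-1)Y_n+\sum_{j=1}^m(p_j-1)b_j\\&=\sum_{j=0}^m(p_j-p_{j+1})(Y_n+b_1+\dots+b_j)\\&\ge\Big(\sum_{j=0}^m(p_j-p_{j+1})v_j-o(1)\Big)V^n.\end{aligned}\tag{7}$$

The $u_j$ are nondecreasing in $j$. So for $1<u\le V$, telescoping gives
$$\sum_{j=1}^m(p_j-p_{j+1})\,\mathbb 1\{u\le u_j\}=\min\{V,P(u)\}-1.$$
Integrate over $(1,V]$ and add $\sum_{j=0}^m(p_j-p_{j+1})=V-1$. This shows that the last sum in (7) equals $(V-1)\rho_\alpha(k)$.

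**Combining phases.** Put $z_n=W_n/V^n$ and $r_n=(Y_n+W_n)/V^n$. Dividing (7) by $V^n$ and rearranging gives
$$V(z_{n+1}-z_n)\ge(V-1)\big(\rho_\alpha(k)-r_n\big)-o(1).$$
If $\limsup r_n<\rho_\alpha(k)$, the right side is eventually at least a positive constant, so $z_n\to\infty$. This contradicts $z_n\le r_n$. Hence $\limsup r_n\ge\rho_\alpha(k)$, and (5) and (6) complete the proof. □

### C.3 PROOF OF THEOREMS 4.1 AND 4.3 (REGRET UPPER BOUNDS)

The lower bound in Theorem 4.1 follows from Lemma C.3, (5) and $W\ge0$.

For the upper bounds, we may assume that some gap is positive. Draw a table of independent variables $\xi_{k,n}\sim\mathcal N(\mu(k),1)$. The $n$-th pull of arm $k$ returns $\xi_{k,n}$ plus the puller's offset. We use the same table for all horizons, and write $\bar\xi_{k,n}$ for the average of the first $n$ entries of row $k$.

Every level satisfies $g_t^{(i)}(k)\ge f(a_t^{(i)})$. Let $\bar g_t\ge1$ be a deterministic upper bound on all levels used up to slot $t$. For StockUCB we may take $\bar g_t=C\log(t+3)$. For the horizon version we may do so at $t=t_0$ and $t=T$. Let $D_t$ count all suboptimal pulls up to slot $t$.

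We need two lemmas, which are proved after the main argument.

**Lemma C.5.** *There is an integrable function $Z\ge1$ of the table such that, in both versions:*

*(a) if agent $i$ pulls a suboptimal arm $k$ in slot $t$ and $a_t^{(i)}>Z$, then $N_{t-1}(k)\le Z+C\bar g_t$;*

*(b) $D_t\le C(Z+\bar g_t)$.*

In particular, both versions are consistent.

For a non-free arm $k$, write $x=x(q)$. Define the *target* $B(t)=xU(t)$ for StockUCB and $B(t)=U(T)$ for the horizon version.

**Lemma C.6.** *For almost every table there is $\gamma=\gamma(T)$, with $1\le\gamma=o(\log T)$, such that the following hold for all large $T$, all $t\in(t_0,T]$ and every non-free arm $k$.*

*(a) $N_{t-1}(k_*^{(i)})\ge ct^\alpha/2$ for every agent $i$.*

*(b) If a costly agent $i$ pulls $k$ in slot $t$, then $y(t)\le\log a_t^{(i)}/q_i^2+\gamma$.*

*(c) If a cheap agent pulls $k$ in slot $t$, then $y(t)\le B(t)+\gamma$.*

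*(d) If a cheap agent pulls its own optimal arm in slot $t$, then $y(t)\ge B(t)-\gamma$.*

Fix such a table and a non-free arm $k$. We bound the two terms in (5) for this table.

**Bounding the stock.** Lemma C.5(b) gives $y(t_0)+W(t_0)=o(\log T)$. Apply Lemma C.6(b) or (c) to the last pull of $k$ after $t_0$, if there is one. Since $B(T)\ge U(T)$,
$$y(T)\le B(T)+o(\log T).\tag{8}$$

**Bounding the surcharge.** Fix a cheap agent $\bar i$. Let $s_1<\dots<s_J$ be the slots in $(t_0,T]$ in which it pulls its optimal arm, and put $s_{J+1}=T$.

This agent is active $\Omega(t_0^2)$ times in $(t_0,t_0^{2/\alpha}]$, whereas $D_T=O(\log T)$. So $s_1\le t_0^{2/\alpha}\le T$ for large $T$. By Lemma C.6(b), costly pulls in $(t_0,s_1]$ occur only when $y\le\log s_1+\gamma$. Therefore
$$W(s_1)=o(\log T).$$

For the horizon version, Lemma C.6(d) and (8) give $y(T)-y(s_1)=o(\log T)$. Hence $W(T)=o(\log T)$ and
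$$y(T)+W(T)\le U(T)+o(\log T).\tag{9}$$

For StockUCB, consider an interval $(s,s']=(s_j,s_{j+1}]$ and a slot $t$ in it. Strictly between $s$ and $s'$, agent $\bar i$ makes only suboptimal pulls. Thus
$$ct^\alpha\le a_t^{(\bar i)}\le a_s^{(\bar i)}+D_T+1\le2a_s^{(\bar i)}\le2e^{U(s)},$$
and so $\log t\le U(s)/\alpha+C$. Enlarge $\gamma$ by this constant. By Lemma C.6(b) and (d), a pull of $k$ by a costly agent $i$ in slot $t$ satisfies
$$xU(s)-\gamma\le y(t-1)<y(t)\le\min\Big\{U(s'),\frac{U(s)}{\alpha q_i^2}\Big\}+\gamma.\tag{10}$$

Assign to the $n$-th pull of $k$ the segment from $(n-1)\bar\Delta(k)^2/2$ to $n\bar\Delta(k)^2/2$. These segments have disjoint interiors. The surcharge of a pull by agent $i$ is the integral of $q_i-1$ over its segment.

Consider the segments of the costly pulls in $(s,s']$. By (10), outside a set of total length at most $(M+2)\gamma$, each point $z$ of a segment belonging to agent $i$ satisfies
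$$x\le\frac z{U(s)}\le\frac{U(s')}{U(s)},\qquad q_i\le P\Big(\frac z{U(s)}\Big).$$
Substituting $u=z/U(s)$ and using (3), we obtain
$$\begin{aligned}W(s')-W(s)&\le U(s)\Big(\int_x^{U(s')/U(s)}(P(u)-1)\,du\Big)^++C\gamma\\&\le w(x)\big(U(s')-U(s)\big)+C\gamma.\end{aligned}\tag{11}$$

It remains to control the sum of the errors. Only intervals containing a costly pull of $k$ contribute to the surcharge, and they are of two kinds.

- If $U(s)<4\gamma/(x-1)$, then (10) places these pulls at $y\le C\gamma$. All such intervals together contribute at most $C\gamma$.
- Otherwise, (10) gives $U(s')\ge xU(s)-2\gamma\ge\frac{1+x}2U(s)$. Since $U$ is nondecreasing and at most $\log T$, there are $O(1+\log(\gamma^{-1}\log T))$ such intervals.

Because $\gamma=o(\log T)$, also $\gamma(1+\log(\gamma^{-1}\log T))=o(\log T)$. Summing (11) over the second kind and adding the first gives $W(T)\le w(x)U(T)+o(\log T)$. With (8) and Lemma C.4,
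$$y(T)+W(T)\le(\rho_\alpha(k)+2\varepsilon)\,U(T)+o(\log T).\tag{12}$$

**Taking expectations.** Recall that $U(T)\ge\alpha\log T-O(1)$. By Lemma C.5(b), the ratio (5) is at most $C(Z+1)$ beyond a deterministic value of $T$. This bound is integrable. The reverse Fatou lemma turns (9) and (12) into the claimed bounds for non-free arms.

**Free arms.** Let $k$ be optimal for agent $j$. Under StockUCB, beyond a deterministic slot,
$$N_{t-1}(k)\ge a_{t-1}^{(j)}-D_t\ge c(t-1)^\alpha-C(Z+\log(t+3)).$$
By Lemma C.5(a), a suboptimal pull of $k$ by an agent with $a_t^{(i)}>Z$ is possible only for $t\le\tau:=\lceil CZ^{1/\alpha}\rceil$. So $k$ receives at most $MZ+D_\tau\le CZ$ suboptimal pulls in total, and this has finite expectation.

For the horizon version, Lemmas C.5(a) and C.6(a) exclude suboptimal pulls of $k$ after $t_0$ once $T$ is large. Thus $\mathrm R_T(k)/\log T\to0$ almost surely, and in expectation by dominated convergence. Both theorems follow. □

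*Proof of Lemma C.5.* Let $\delta$ be a quarter of the smallest positive gap. Let $n_0\ge1$ be the least integer such that $|\bar\xi_{k,n}-\mu(k)|\le\delta$ for all $k$ and all $n\ge n_0$. By the Gaussian tail bound, $n_0$ has an exponential tail. Define
$$G=\max_k\sup_{n\ge1}\frac n2\big((\mu(k)-\delta-\bar\xi_{k,n})^+\big)^2.$$
For $g>0$, a union bound gives
$$\mathbb P(G>g)\le K\sum_{n\ge1}\exp\Big(-\frac n2\big(\delta+\sqrt{2g/n}\big)^2\Big)\le\frac{2K}{\delta^2}e^{-g}.$$
Since $\sum_ae^{-f(a)}<\infty$, the variable $Z=n_0+|\{a\ge1:f(a)<G\}|$ is integrable.

If $a_t^{(i)}>Z$, all levels of agent $i$ are at least $G$. Its optimal arm then has index at least $\omega^{(i)}(k_*^{(i)})-\delta$. If it pulls a suboptimal arm $k$, then either $N_{t-1}(k)<n_0$ or
$$\sqrt{2\bar g_t/N_{t-1}(k)}\ge\Delta^{(i)}(k)-2\delta\ge2\delta.$$
This proves (a). Successive pulls of $k$ by $i$ see distinct values of $N_{t-1}(k)$. So there are at most $2Z+C\bar g_t+1$ of them up to slot $t$. Summing over $i$ and $k$ proves (b). □

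*Proof of Lemma C.6.* By the Borel–Cantelli lemma, almost every table satisfies $|\bar\xi_{k,n}-\mu(k)|\le n^{-1/3}$ for all $k$ and all large $n$. Fix such a table with $Z<\infty$.

Part (a) follows from $N_{t-1}(k_*^{(i)})\ge a_{t-1}^{(i)}-D_T$ and $D_T=o(t_0^\alpha)$. All levels are $O(\log T)$, so each agent's index for its optimal arm is $\omega^{(i)}(k_*^{(i)})+o(1)$. Here and below, errors are uniform over $t\in(t_0,T]$.

Under StockUCB every arm is sampled infinitely often. Otherwise its index would tend to infinity for any agent with access to it. That agent would eventually stop pulling its optimal arm, contradicting Lemma C.5(b). The two versions agree up to $t_0$, so $N_{t_0}(k)\to\infty$ in both. Consequently all empirical means and gaps converge, and the empirical optimal arms are eventually correct. Lemma C.4 gives $\hat x(k)\to x$.

In the difference $\hat\Delta^{(i)}(k)-\hat\Delta^{(j)}(k)$, the estimate of $\mu(k)$ cancels. By (a), the remaining error is $O(t^{-\alpha/3})=o(1/\log t)$. So for large $T$, the buyers of $k$ are exactly its cheap agents. Their levels are $B(t)+o(\log T)$, and a costly agent's level is $\log a_t^{(i)}+o(\log T)$.

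If agent $i$ pulls $k$, comparing indices gives
$$\sqrt{2g_t^{(i)}(k)/N_{t-1}(k)}\ge q_i\bar\Delta(k)-o(1).$$
Hence $y(t-1)\le g_t^{(i)}(k)/q_i^2+o(\log T)$. If $i$ pulls its optimal arm, the opposite comparison gives $y(t-1)\ge g_t^{(i)}(k)/q_i^2-o(\log T)$. Since $0\le y(t)-y(t-1)\le C$, parts (b)–(d) follow. □

### C.4 PROOF OF COROLLARIES 4.4 AND 4.5

*Proof of Corollary 4.4.*

(1) If $1<q_i<\alpha^{-1/2}$, then $h(V)=V$ for $V$ close enough to $1$. If there is no such agent, then $P=1$ on $(1,\infty)$.

(2) We have $P\le H$. If $\alpha\le H^{-3}$ and $H>1$, then $P=H$ on $[1,H]$, so $h(H)=H$.

(3) Put $Q=1/(\alpha H^2)$. If $Q\le1$ or $H=1$, apply part 1. Otherwise
$$h(V)=1+\frac{(\min\{V,Q\}-1)(\min\{V,H\}-1)}{V-1}\le\min\{Q,H\},$$
with equality at $V=\min\{Q,H\}$.

(4) Put $A=\alpha^{-1/2}$. Every price function is at most $P^*(u)=\max\{1,A/\sqrt u\}$. Relative gaps on a fine grid of $[1,A]$ approximate $P^*$ uniformly. So $\rho^*_\alpha$ is given by (2) with $P=P^*$.

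For this function, $h(V)=V$ when $V\le A^{2/3}$. For $V\ge A$, $h$ is a running average of $P^*$ and is nonincreasing. For $V$ in between, splitting the integral at $A^2/V^2$ gives
$$(V-1)h(V)=2A\sqrt V-A^2/V-V,$$
which is the stated formula.

On this range, $h=\psi-1+h/V$, where $\psi(V)=2A/\sqrt V-A^2/V^2$. Since $0<h\le V$, we get $\psi-1\le h\le\psi$. The maximum of $\psi$ over $V>0$ is $3(16\alpha)^{-1/3}$, attained at $V=(2A)^{2/3}$. This proves the upper bound.

If $A\ge4$, that maximizer lies in the range, which proves the lower bound. If $A<4$, use $h(A^{2/3})=A^{2/3}$ and $(3\cdot16^{-1/3}-1)A^{2/3}<1$. □

*Proof of Corollary 4.5.* By Theorem 4.2, choose horizons $S_1<S_2<\cdots$ along which the lower limit of $\mathbb E_{\mathcal A}[\mathrm R_{S_j}(k)]/\Lambda_{S_j}(k)$ is at least $\rho_\alpha(k)$. Pass to a subsequence with $S_{j-1}\le t_0(S_j)<S_j$.

Let $\mathcal A'$ use the levels of the horizon-$S_j$ version on each window $(t_0(S_j),S_j]$, and those of StockUCB elsewhere. This is a single policy. Its levels lie between $f(a_t^{(i)})$ and $C\log^2(t+3)$. The proof of Lemma C.5 therefore shows that it is consistent, and the argument in Lemma C.6 shows that it samples every arm infinitely often.

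For $T=S_j$, we may again take $\bar g_t=C\log(t+3)$ at $t=t_0$ and $t=T$. The proof of (9) used no other facts about the slots before $t_0$. Hence $\mathbb E_{\mathcal A'}[\mathrm R_{S_j}(k)]\le(1+o(1))\Lambda_{S_j}(k)$, which proves the claim. □
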